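\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}

\def\XX{\mathbb{X}}
\def\R{\mathbb{R}}
\def\Sym{\mathbb{S}}
\def\F{\mathcal{F}}
\def\PP{\mathcal{P}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\ou{\bar{u}}
\def\ob{\bar{b}}
\def\om{\bar{\mu}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Neg}{neg}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bf Universality of Solution Mappings in\\ Analysis Nuclear Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
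{\small\noindent{\bf Abstract.} We show that every continuous semialgebraic mapping on a compact set is a linear image of the solution mapping of a least-squares problem regularized by an analysis nuclear norm $\|Kx\|_*$. The operators are fixed, only the observation varies, and the solution is always unique. In the noiseless case, the linear images of everywhere single-valued solution mappings are exactly the continuous semialgebraic mappings that are odd and positively homogeneous. These mappings are realized without changing their calmness or their H\"older exponents, and inside the gap between the necessary and the sufficient condition of Nghia and Pham for isolated calmness. We also prove that isolated calmness in this model is not determined by an expansion of the regularizer of any fixed order, and that deciding it is hard for the universal theory of the reals. For analysis group Lasso problems with unique solutions, the best local H\"older exponent in the observation and the tuning parameter can be any rational number in $(0,1)$, and deciding Lipschitz continuity is hard in the same sense.}
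\end{quote}

\section{Introduction}

A signal in a Euclidean space $\XX$ that is observed through a linear operator $\Phi:\XX\to\R^m$ is commonly estimated from the observation $b\in\R^m$ by solving
\begin{equation}\label{eq:LS}
\min_{x\in\XX}\quad \frac{1}{2\mu}\|\Phi x-b\|^2+g(Kx).
\end{equation}
Here $\mu>0$ is a tuning parameter, $K$ is a linear operator, and $g$ is a convex function. If $g$ is the nuclear norm $\|\cdot\|_*$ on a space of matrices, \eqref{eq:LS} is an {\em analysis nuclear norm problem}, the usual convex model for structured low-rank recovery. If $g$ is the $\ell_1/\ell_2$ norm, that is, a sum of Euclidean norms of disjoint groups of coordinates, \eqref{eq:LS} is an {\em analysis group Lasso problem}. We keep $\Phi$ and $K$ fixed and denote the solution set of \eqref{eq:LS} by $S_{LS}(b,\mu)$. The noiseless problem is included by setting
\begin{equation}\label{eq:BP}
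S_{LS}(b,0):={\rm argmin}\,\{g(Kx)\,|\;\Phi x=b\}.
\end{equation}

When $K$ is the identity, the mapping $S_{LS}$ is very regular. For both norms, it is Lipschitz continuous around a pair $(\ob,\om)$ with $\om>0$ as soon as it is single-valued around this pair \cite{N25}. The same holds for all regularizers with $\mathcal C^2$-cone reducible conjugates \cite{CHNS24}. See \cite{SHN26} for differentiability properties and for polyhedral composite models, and \cite{YYZ26} for a factorization of $S_{LS}$ through \eqref{eq:BP} and its use for set-valued Lipschitz estimates.

For general $K$, Nghia and Pham \cite{NP26} studied the {\em isolated calmness} of $S_{LS}$, which is a Lipschitz estimate at the single pair $(\ob,\om)$. Let $\ox\in S_{LS}(\ob,\om)$, and call $\oy$ a {\em multiplier} if $\oy\in\partial g(K\ox)$ and $K^*\oy=\om^{-1}\Phi^*(\ob-\Phi\ox)$. By \cite[Theorem~4.3]{NP26}, for both norms the tangent cone condition
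\begin{equation}\label{eq:Nec}
\Ker\Phi\cap K^{-1}\left(T_{\partial g^*(\oy)\cap\Img K}(K\ox)\right)=\{0\}
\end{equation}
is necessary for isolated calmness, and the condition
\begin{equation}\label{eq:Suf}
\Ker\Phi\cap K^{-1}\left(T_{\partial g^*(\oy)}(K\ox)\right)=\{0\}
\end{equation}
is sufficient. For the analysis group Lasso the two conditions agree, and they just say that the solution is unique \cite[Corollary~4.5]{NP26}. For the nuclear norm they are shown to agree under a relative interior qualification \cite[Remark~4.7]{NP26}. Two questions remain from that work. What happens between \eqref{eq:Nec} and \eqref{eq:Suf}? And does the Lipschitz theory for the identity operator extend to the composite model, as proposed in \cite[Section~5]{NP26}?

{\bf Our Contribution.} We answer the first question by determining which mappings occur as solution mappings. Call $\varphi:\R^m\to\R^k$ {\em homogeneous} if $\varphi(tb)=t\varphi(b)$ for all $t\in\R$ and $b\in\R^m$. If the mapping \eqref{eq:BP} of an analysis nuclear norm problem is single-valued on $\R^m$, it is easily seen to be continuous, semialgebraic, and homogeneous. Our main result, Theorem~\ref{thm:Univ}, says that up to a linear projection there is no other restriction. For every continuous, semialgebraic, homogeneous $\varphi$ we construct linear operators $\Phi,K,P$ and a mapping $X:\R^m\to\XX$ such that
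\[
S_{LS}(b,\mu)=\left\{\Big(1-\frac{\mu}{\|b\|}\Big)_+X(b)\right\}\quad\mbox{and}\quad PX(b)=\varphi(b)\quad\mbox{for all}\quad b\ne0,\ \mu\ge0.
\]
The coordinates discarded by $P$ add no instability, since $\|X(b)-X(b')\|$ is comparable to $\|b-b'\|+\|\varphi(b)-\varphi(b')\|$. Moreover, whenever $\|b\|>\mu>0$, condition \eqref{eq:Nec} holds and condition \eqref{eq:Suf} fails for every multiplier, whatever $\varphi$ is. So neither condition characterizes isolated calmness, and the gap between them contains the local behavior of every such $\varphi$. With one additional measurement, the homogeneity assumption disappears on compact sets. In particular, every continuous semialgebraic mapping on a compact set is a linear image of the unique solution of a semidefinite program with a varying right-hand side; see Corollary~\ref{cor:Compact}.

Two further results limit what other criteria can do. For every order, there are two analysis nuclear norm regularizers that agree up to this order at the solution, although one solution mapping is analytic and the other is not isolated calm (Theorem~\ref{thm:Jet}). Deciding isolated calmness is hard for the universal theory of the reals, and hence coNP-hard, even when solutions are always unique (Theorem~\ref{thm:Hard}).

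The same construction answers the second question negatively, already for the analysis group Lasso. Suppose that the solution is unique for all data, so that $S_{LS}$ is isolated calm at every pair with $\mu>0$. Its best local H\"older exponent can still be any rational number in $(0,1)$ (Theorem~\ref{thm:Exp}), and deciding its Lipschitz continuity is again hard for the universal theory of the reals. All these results use operators $K$ built for the purpose. They make no claim about a particular operator such as the discrete gradient.

The closest earlier results that we know belong to inverse parametric optimization. Continuous mappings can be obtained from parametric convex programs \cite{BDN08}, and continuous piecewise affine mappings from parametric linear programs \cite{HGL13}. The semidefinite case does not follow by convexifying the graph, because convex semialgebraic sets need not be projections of spectrahedra \cite{S18}. An $\ell_1/\ell_2$ example that separates single-valuedness from isolated calmness for the noiseless problem is given in \cite{NPVV26}.

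Our proof has two steps, both in Section~3. First, a continuous semialgebraic mapping is written as a part of the only solution of a linear matrix inequality whose {\em coefficients} depend polynomially on the argument. This step is a parametric version of the finite convergence of moment relaxations \cite{L01} on finite real varieties \cite{LLR08,Nie13}. It uses the known principle that a sum-of-squares proof of uniqueness makes such a relaxation exact; see \cite{BS14}. Second, the equality case of a trace inequality turns a change of the observation $b$ into a change of these coefficients, while $\Phi$ and $K$ stay fixed.

\section{Preliminaries}

We write $\Sigma$ for the unit sphere of $\R^m$, $\Sym^N$ for the space of symmetric $N\times N$ matrices, and $t_+:=\max\{t,0\}$. The relation $A\asymp B$ means $cB\le A\le CB$ with constants $c,C>0$. The tangent cone to a set $\Omega$ at $x$ is $T_\Omega(x)$, and $d(x;\Omega)$ is the distance from $x$ to $\Omega$. The conjugate and the subdifferential of $g$ are $g^*$ and $\partial g$.

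A set-valued mapping $S$ is {\em isolated calm} at $\bar p$ for $\ox\in S(\bar p)$ if there is $\kappa>0$ with $\|x-\ox\|\le\kappa\|p-\bar p\|$ for all $(p,x)$ near $(\bar p,\ox)$ such that $x\in S(p)$. For a continuous single-valued mapping this is {\em calmness} at $\bar p$, namely $\|S(p)-S(\bar p)\|=O(\|p-\bar p\|)$. A single-valued mapping is {\em H\"older continuous of order} $\alpha\in(0,1]$ {\em around} $\bar p$ if $\|S(p)-S(p')\|\le\kappa\|p-p'\|^\alpha$ for some $\kappa>0$ and all $p,p'$ near $\bar p$.

For $W\in\Sym^N$, let $\Neg W$ be the sum of the absolute values of the negative eigenvalues of $W$. Then
\begin{equation}\label{eq:neg}
\|W\|_*=\tr W+2\Neg W.
\end{equation}
If $g$ is the nuclear norm and $Y\in\partial g(\bar Z)$, then
\begin{equation}\label{eq:face}
\partial g^*(Y)=\{Z\,|\;\|Z\|_*=\la Y,Z\ra\}.
\end{equation}
The nuclear norm satisfies the quadratic growth condition \cite{CDZ17,ZS17}: there is $c>0$ such that
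\begin{equation}\label{eq:QG}
\|Z\|_*-\la Y,Z\ra\ge c\left[d(Z;\partial g^*(Y))\right]^2\quad\mbox{for all $Z$ near $\bar Z$}.
\end{equation}
We need the following standard special case of \eqref{eq:face}.

\begin{Lemma}[Equality in the trace inequality]\label{lem:Trace}
Let $Y$ be a matrix with orthonormal columns and let $Z$ have the same size. Then $\|Z\|_*\ge\la Y,Z\ra$, with equality if and only if $Z=YW$ for some symmetric $W\succeq0$.
\end{Lemma}
\begin{proof}
Let $Z=\sum_i\sigma_iv_iw_i^T$ be a singular value decomposition with all $\sigma_i>0$. Then $\la Y,Z\ra=\sum_i\sigma_i\la v_i,Yw_i\ra\le\sum_i\sigma_i$. Equality forces $v_i=Yw_i$ for all $i$, so that $Z=Y\sum_i\sigma_iw_iw_i^T$. Conversely, $\|YW\|_*=\tr W=\la Y,YW\ra$ when $W\succeq0$.
\end{proof}

A set is {\em semialgebraic} if it is a finite Boolean combination of solution sets of polynomial inequalities. A mapping is semialgebraic if its graph is. Besides the Tarski--Seidenberg theorem, we use three classical results; see \cite[Theorem~2.7.2, Corollary~4.4.3, and Proposition~2.6.9]{BCR98}.

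\begin{Fact}[Tools from real algebraic geometry]\label{fact:RAG}\leavevmode
\begin{itemize}
\item[{\bf(i)}] A closed semialgebraic set is a finite union of sets $\{f_1\ge0,\ldots,f_s\ge0\}$ with polynomials $f_j$.
\item[{\bf(ii)}] Let $f,q_1,\ldots,q_s$ be polynomials such that $f$ vanishes on the nonempty set $\{q_1\ge0,\ldots,q_s\ge0\}$. Then there are an integer $r\ge1$ and sums of squares of polynomials $\sigma_I$ such that
\[
f^{2r}+\sum_{I\subset\{1,\ldots,s\}}\sigma_Iq_I=0,\quad\mbox{where}\quad q_I:=\prod_{i\in I}q_i\quad\mbox{and}\quad q_\emptyset:=1.
\]
\item[{\bf(iii)}] A continuous semialgebraic function on a closed subset of $\R^l$ has a continuous semialgebraic extension to $\R^l$.
\end{itemize}
\end{Fact}

The class $\exists\R$ consists of the decision problems that reduce in polynomial time to the existential theory of the reals. Their complements form the class $\forall\R$, which contains coNP.

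\begin{Fact}[Common zeros of quadratic forms]\label{fact:ETR}
It is $\exists\R$-hard to decide whether finitely many nonzero quadratic forms with rational coefficients have a common real zero other than the origin.
\end{Fact}

Indeed, it is $\exists\R$-hard to decide whether a system of equations of degree at most two has a solution in the box $[\frac12,2]^l$ \cite{AAM22}. Homogenize the equations to degree two with a variable $x_0$, and add the equations $(x_i-\frac12x_0)(2x_0-x_i)=y_i^2$ with new variables $y_i$. For $x_0=1$ they describe the box, and for $x_0=0$ they force all variables to vanish.

\section{Parametric linear matrix inequalities and their lifting to least-squares problems}

Given polynomial mappings $A_0,\ldots,A_n:\R^l\to\Sym^N$, we write
\begin{equation}\label{eq:LMI}
A(p,a):=A_0(p)+\sum_{j=1}^na_jA_j(p)\quad\mbox{and}\quad\F(p):=\{a\in\R^n\,|\;A(p,a)\succeq0\}.
\end{equation}
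Several such inequalities are combined as diagonal blocks, and a linear equation in $a$ is written as two diagonal entries. We first show that $\F$ can encode any continuous semialgebraic mapping on a compact set. The next lemma is a familiar property of moment matrices.

\begin{Lemma}[Vanishing moments]\label{lem:Mom}
Let $d\ge2$, and let $\ell$ be a linear functional on the polynomials in $\xi\in\R^\nu$ of degree at most $2d$ such that $\ell(f^2)\ge0$ whenever $\deg f\le d$. If $\ell(\|\xi\|^{2j})\le0$ for some $j\in\{1,\ldots,d\}$, then $\ell(\xi^\gamma)=0$ for $1\le|\gamma|\le2d-1$. If $j=d$, this also holds for $|\gamma|=2d$.
\end{Lemma}
\begin{proof}
Put $c_i:=\ell(\|\xi\|^{2i})$ for $1\le i\le d$. The polynomial $\|\xi\|^{2i}$ is a combination of all squares $(\xi^\alpha)^2$, $|\alpha|=i$, with positive coefficients. Hence $c_i\ge0$, and $c_i=0$ implies $\ell((\xi^\alpha)^2)=0$ for $|\alpha|=i$. The Cauchy--Schwarz inequality then gives $\ell(\xi^\alpha\xi^\beta)=0$ for $|\beta|\le d$. Thus
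\begin{equation}\label{eq:CS}
c_i=0\quad\Longrightarrow\quad\ell(\xi^\gamma)=0\quad\mbox{for}\quad i\le|\gamma|\le i+d.
\end{equation}
In particular, $c_i=0$ implies $c_{i-1}=0$ if $i\ge2$, and $c_{i+1}=0$ if $i\le d-2$. Starting from $c_j=0$, we get $c_1=\dots=c_{d-1}=0$. Now apply \eqref{eq:CS} with $i=1$ and $i=d-1$, and also with $i=d$ if $j=d$.
\end{proof}

\begin{Theorem}[Semialgebraic mappings as unique solutions of matrix inequalities]\label{thm:LMI}
Let $D\subset\R^l$ be nonempty and compact, and let $\psi:D\to\R^k$ be continuous and semialgebraic. Then there are a system \eqref{eq:LMI} and a locally Lipschitz mapping $\Lambda:\R^l\times\R^k\to\R^{n-k}$ such that
\[
\F(p)=\big\{\big(\psi(p),\Lambda(p,\psi(p))\big)\big\}\quad\mbox{for all}\quad p\in D.
\]
\end{Theorem}
\begin{proof}
{\bf Step 1: one system of polynomial inequalities.} By Fact~\ref{fact:RAG}(i), the graph of $\psi$ has the form $\{(p,y)\,|\,\max_{i\ge1}\min_jf_{ij}(p,y)\ge0\}$ with finitely many polynomials $f_{ij}$. Introduce variables $t_0$ and $t_i$, and impose, for all $i\ge 1$ and all $j$,
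\[
f_{ij}-t_i\ge0,\quad-\prod_j(f_{ij}-t_i)\ge0,\quad t_0-t_i\ge0,\quad-\prod_{i\ge1}(t_0-t_i)\ge0,\quad t_0\ge0.
\]
These inequalities say that $t_i=\min_jf_{ij}(p,y)$ and $t_0=\max_{i\ge1}t_i\ge0$. Put $z:=(y,t)$. For $p\notin D$ the system has no solution $z$. For $p\in D$ its only solution is
\[
\zeta(p):=\big(\psi(p),\tau(p,\psi(p))\big),
\]
where the mapping $\tau$ is built from polynomials by minima and maxima and is therefore locally Lipschitz. We add the redundant inequality $\rho^2-\|z\|^2\ge0$ with $\rho>\max_D\|\zeta\|$, and list all nontrivial inequalities as $q_1(p,z)\ge0,\ldots,q_s(p,z)\ge0$.

{\bf Step 2: one certificate of uniqueness for all $p$.} The polynomial $\|z-z'\|^2$ vanishes on the nonempty set of triples $(p,z,z')$ with $q_i(p,z)\ge0$ and $q_i(p,z')\ge0$ for all $i$. Fact~\ref{fact:RAG}(ii) gives a polynomial identity
\begin{equation}\label{eq:Cert}
\|z-z'\|^{4r}+\sum_{I,J}\sigma_{I,J}(p,z,z')\,q_I(p,z)\,q_J(p,z')=0
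\end{equation}
with $r\ge1$ and sums of squares $\sigma_{I,J}$. For an integer $d$, put $d_I:=d-\lceil\frac12\deg_zq_I\rceil$. Fix $d\ge2r$ so large that every $d_I$ is nonnegative and every $\sigma_{I,J}$ is a sum of squares of polynomials of degree at most $d_I$ in $z$.

{\bf Step 3: the matrix inequality.} The unknowns are $a=(a_\alpha)_{1\le|\alpha|\le2d}$. They define a linear functional $\ell_a$ on the polynomials in $z$ of degree at most $2d$ by $\ell_a(1)=1$ and $\ell_a(z^\alpha)=a_\alpha$. Let $A(p,a)$ be block diagonal with the blocks
\[
\Big(\ell_a\big(q_I(p,\cdot)\,z^{\alpha+\beta}\big)\Big)_{|\alpha|,|\beta|\le d_I},\qquad I\subset\{1,\ldots,s\}.
\]
It has the form \eqref{eq:LMI}, and $a\in\F(p)$ means that
\begin{equation}\label{eq:Pos}
\ell_a\big(q_I(p,\cdot)f^2\big)\ge0\quad\mbox{for all $I$ and all $f$ with $\deg f\le d_I$}.
\end{equation}
Fix $p\in D$. Evaluation at $\zeta(p)$ satisfies \eqref{eq:Pos}, so $(\zeta(p)^\alpha)_\alpha\in\F(p)$.

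Conversely, let $a\in\F(p)$ and put $\xi:=z-\zeta(p)$. Substitute $z'=\zeta(p)$ in \eqref{eq:Cert} and apply $\ell_a$. The numbers $q_J(p,\zeta(p))$ are nonnegative, so \eqref{eq:Pos} gives $\ell_a(\|\xi\|^{4r})\le0$. By Lemma~\ref{lem:Mom}, $\ell_a(\xi^\gamma)=0$ for $1\le|\gamma|\le2d-1$. The polynomial $(\rho^2-\|z\|^2)\|\xi\|^{2d-2}$ is the sum of $-\|\xi\|^{2d}$ and terms of degrees $2d-2$ and $2d-1$ in $\xi$. Using \eqref{eq:Pos} for the inequality $\rho^2-\|z\|^2\ge0$, we obtain
\[
0\le\ell_a\big((\rho^2-\|z\|^2)\|\xi\|^{2d-2}\big)=-\ell_a(\|\xi\|^{2d}).
\]
By Lemma~\ref{lem:Mom} again, $\ell_a(\xi^\gamma)=0$ also for $|\gamma|=2d$. Hence $\ell_a$ is evaluation at $\zeta(p)$, and $a_\alpha=\zeta(p)^\alpha$ for all $\alpha$. We list first the $k$ unknowns that belong to the monomials $y_1,\ldots,y_k$. They form $\psi(p)$. The remaining ones are monomials in $\zeta(p)$, which defines $\Lambda$.
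\end{proof}

In \eqref{eq:LMI} the parameter multiplies the unknowns, whereas in \eqref{eq:LS} it only shifts the data term. The next theorem shows that the second kind of dependence contains the first.

\begin{Theorem}[Lifting to a least-squares problem]\label{thm:Lift}
Consider \eqref{eq:LMI} with $l=m$, where every $A_j$ has degree at most $2e$ and satisfies $A_j(-u)=A_j(u)$. Suppose that for some $R\ge1$ we have $\emptyset\ne\F(u)\subset[-R,R]^n$ for all $u\in\Sigma$. Let $\XX$ be the Euclidean space of arrays indexed like
\[
E(u,a):=\big(u^\alpha a_j\big)_{|\alpha|=2e+1,\ 0\le j\le n},\quad\mbox{where}\quad a_0:=1.
\]
Then there are a linear operator $\Phi:\XX\to\R^m$, an injective linear operator $K$ from $\XX$ to a space of matrices, and a constant $\kappa>0$ such that the following hold for every $u\in\Sigma$.
\begin{itemize}
\item[{\bf(i)}] $\Phi E(u,a)=u$ and $\|KE(u,a)\|_*=1+\kappa\Neg A(u,a)$ for all $a\in[-R,R]^n$.
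\item[{\bf(ii)}] $\|Kx\|_*\ge\la u,\Phi x\ra$ for all $x\in\XX$, with equality if and only if $x=tE(u,a)$ for some $t\ge0$ and $a\in\F(u)$.
\item[{\bf(iii)}] With $g=\|\cdot\|_*$, we have
\[
S_{LS}(\beta u,\mu)=\{(\beta-\mu)_+E(u,a)\,|\;a\in\F(u)\}\quad\mbox{for all}\quad\beta,\mu\ge0.
\]
\end{itemize}
If all $A_j$ are diagonal, then $\|Kx\|_*$ is an analysis group Lasso regularizer with groups of size $m$.
\end{Theorem}
\begin{proof}
{\bf Step 1: normalization.} Let $\PP_r$ be the space of polynomials in $(\omega,s)\in\R^m\times\R^n$ that are homogeneous of degree $r$ in $\omega$ and affine in $s$. With $s_0:=1$, it has the basis $\omega^\alpha s_j$, where $|\alpha|=r$ and $0\le j\le n$. Multiplying the homogeneous parts of the $A_j$ by powers of $\|\omega\|^2$ does not change them on $\Sigma$. So we may assume that all entries of $A(\omega,s)$ belong to $\PP_{2e}$.

Enlarge $A(\omega,s)$ to a matrix $A'(\omega,s)$ by appending the diagonal entries
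\[
2R\|\omega\|^{2e}\pm\omega^\alpha s_j,\qquad|\alpha|=2e,\quad0\le j\le n.
\]
They are positive on $\Sigma\times[-R,R]^n$. Append one more diagonal entry $C\|\omega\|^{2e}-\tr A'(\omega,s)$, with $C>0$ so large that it is also positive on this set, and divide the whole matrix by $C$. The resulting symmetric matrix $M(\omega,s)=\sum_{j=0}^ns_jM_j(\omega)$ has three properties:
\begin{itemize}
\item[(M1)] its entries span $\PP_{2e}$;
\item[(M2)] $\tr M(\omega,s)=\|\omega\|^{2e}$;
\item[(M3)] for $u\in\Sigma$, we have $M(u,a)\succeq0$ if and only if $a\in\F(u)$.
\end{itemize}

{\bf Step 2: the operators.} Identify $x\in\XX$ with the linear functional on $\PP_{2e+1}$ whose values on the basis monomials are the entries of $x$. Then $E(u,a)$ is evaluation at $(u,a)$. Applying $x$ to matrices entry by entry, define
\[
K_ix:=x\big(\omega_iM(\omega,s)\big),\qquad Kx:=\begin{pmatrix}K_1x\\ \vdots\\ K_mx\end{pmatrix},\qquad\Phi x:=\big(\tr K_1x,\ldots,\tr K_mx\big).
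\]
The operator $K$ is injective by (M1). For $u\in\Sigma$, let $Y_u$ be the matrix obtained by stacking $u_1I,\ldots,u_mI$. Its columns are orthonormal, and
\begin{equation}\label{eq:Yu}
KE(u,a)=Y_uM(u,a),\qquad\la Y_u,Kx\ra=\la u,\Phi x\ra.
\end{equation}
The first identity, (M2), and \eqref{eq:neg} give {\bf(i)} with $\kappa=2/C$.

{\bf Step 3: the equality case.} The inequality in {\bf(ii)} follows from \eqref{eq:Yu} and Lemma~\ref{lem:Trace}. By {\bf(i)}, it is an equality at the stated points. Conversely, suppose that equality holds at $x$. By Lemma~\ref{lem:Trace}, there is $W\succeq0$ with $K_ix=u_iW$ for all $i$. Hence
\begin{equation}\label{eq:W}
x\big(\la v,\omega\ra M(\omega,s)\big)=\la v,u\ra W\quad\mbox{for all}\quad v\in\R^m.
\end{equation}
By (M1), $x$ vanishes on $\la v,\omega\ra\PP_{2e}$ for every $v\perp u$. Take any $f=\sum_js_jf_j(\omega)\in\PP_{2e+1}$ and expand it in orthonormal coordinates on $\R^m$, the first of which is $\la u,\omega\ra$. The functional $x$ annihilates every monomial that contains one of the other coordinates. Therefore
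\[
x(f)=\sum_{j=0}^nt_jf_j(u),\quad\mbox{where}\quad t_j:=x\big(\la u,\omega\ra^{2e+1}s_j\big).
\]
Now \eqref{eq:W} with $v=u$ gives $W=\sum_jt_jM_j(u)$, and (M2) gives $t_0=\tr W\ge0$. If $t_0=0$, then $W=0$, so $Kx=0$ and $x=0$. If $t_0>0$, put $a:=(t_1,\ldots,t_n)/t_0$. Then $x=t_0E(u,a)$ and $M(u,a)=W/t_0\succeq0$, so $a\in\F(u)$ by (M3). This proves {\bf(ii)}.

{\bf Step 4: the solution sets.} Put $t:=(\beta-\mu)_+$. Since {\bf(ii)} holds for every unit vector, we have $\|Kx\|_*\ge\|\Phi x\|$. For $\mu>0$, the function $y\mapsto\frac1{2\mu}\|y-\beta u\|^2+\|y\|$ has the unique minimizer $tu$. For $\mu=0$, feasibility means $\Phi x=tu$. By {\bf(i)}, the equations $\Phi x=tu$ and $\|Kx\|_*=t$ have a solution. So in both cases they describe the optimal solutions, and {\bf(iii)} follows from {\bf(ii)}.

Finally, if all $A_j$ are diagonal, so are all $K_ix$. The columns of $Kx$ then have disjoint supports, each within a fixed set of $m$ positions. Hence $\|Kx\|_*$ is the sum of their Euclidean norms.
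\end{proof}

\begin{Corollary}[The single-valued case]\label{cor:Single}
In Theorem~\ref{thm:Lift}, suppose that $\F(u)=\{a(u)\}$ for all $u\in\Sigma$. Let $\|\ob\|>\om>0$ and $\ou:=\ob/\|\ob\|$. Then condition \eqref{eq:Nec} holds at $(\ob,\om)$ for every multiplier. Moreover, $S_{LS}$ is isolated calm at $(\ob,\om)$ if and only if $a$ is calm at $\ou$, and $S_{LS}$ is H\"older continuous of order $\alpha$ around $(\ob,\om)$ if and only if $a$ is so around $\ou$.
\end{Corollary}
\begin{proof}
The solution is $\ox=(\|\ob\|-\om)E(\ou,a(\ou))$, so every multiplier satisfies $K^*\oy=\Phi^*\ou$. By \eqref{eq:face} and Theorem~\ref{thm:Lift}(ii), we have $\partial g^*(\oy)\cap\Img K=\R_+K\ox$. The tangent cone to this ray at $K\ox$ is $\R K\ox$. Since $K$ is injective and $\Phi\ox\ne0$, condition \eqref{eq:Nec} holds.

The mapping $a$ has a compact graph, so it is continuous. For $u\in\Sigma$, the numbers $u_i$ and $a_ju_i$ are the values of the functional $E(u,a)$ at $\|\omega\|^{2e}\omega_i$ and $\|\omega\|^{2e}\omega_is_j$, and $a_j=\la u,a_ju\ra$. Thus both $E$ and its inverse on $\Sigma\times[-R,R]^n$ are given by polynomials, and
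\begin{equation}\label{eq:Ebi}
\|E(u,a(u))-E(u',a(u'))\|\asymp\|u-u'\|+\|a(u)-a(u')\|\quad\mbox{for}\quad u,u'\in\Sigma.
\end{equation}
The mapping $(b,\mu)\mapsto(b/\|b\|,\|b\|-\mu)$ is smooth near $(\ob,\om)$, and $E(u,a(u))$ is a fixed positive multiple of $S_{LS}(\|\ob\|u,\om)$. Together with Theorem~\ref{thm:Lift}(iii) and \eqref{eq:Ebi}, this gives both equivalences.
\end{proof}

\section{Universality and its consequences for stability}

Unless the group Lasso is mentioned, $g$ is the nuclear norm in this section. We can now prove the main result.

\begin{Theorem}[Universality of analysis nuclear norm problems]\label{thm:Univ}
For a mapping $\varphi:\R^m\to\R^k$, the following are equivalent.
\begin{itemize}
\item[{\bf(i)}] $\varphi$ is continuous, semialgebraic, and homogeneous.
\item[{\bf(ii)}] There are a Euclidean space $\XX$ and linear operators $\Phi:\XX\to\R^m$, $P:\XX\to\R^k$, and $K$ from $\XX$ to a space of matrices such that, for every $b\in\R^m$, the set $S_{LS}(b,0)$ is a singleton $\{X(b)\}$ and $PX(b)=\varphi(b)$.
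\end{itemize}
In this case the operators can be chosen with $K$ injective and with the following further properties.
\begin{itemize}
\item[{\bf(a)}] $S_{LS}(b,\mu)=\{(1-\mu/\|b\|)_+X(b)\}$ and $S_{LS}(0,\mu)=\{0\}$ for all $b\ne0$ and $\mu\ge0$.
\item[{\bf(b)}] $\|X(b)-X(b')\|\asymp\|b-b'\|+\|\varphi(b)-\varphi(b')\|$ for all $b,b'\in\R^m$.
\item[{\bf(c)}] Whenever $\|\ob\|>\om>0$, condition \eqref{eq:Nec} holds and condition \eqref{eq:Suf} fails for every multiplier.
\end{itemize}
For this choice and for $\|\ob\|>\om>0$, the mapping $S_{LS}$ is isolated calm at $(\ob,\om)$ if and only if $\varphi$ is calm at $\ob$. It is H\"older continuous of order $\alpha$ around $(\ob,\om)$ if and only if $\varphi$ is so around $\ob$.
\end{Theorem}
\begin{proof}
Suppose that {\bf(ii)} holds. The mapping $X$ is homogeneous by uniqueness, and semialgebraic by the Tarski--Seidenberg theorem. The optimal value $V(b):=\|KX(b)\|_*$ is a seminorm on $\R^m$, hence continuous. Uniqueness at $b=0$ gives $\Ker\Phi\cap\Ker K=\{0\}$, so $\|X(b)\|\le C(\|b\|+V(b))$ for some $C>0$. If $b_i\to b$, the sequence $X(b_i)$ is therefore bounded. Each of its cluster points $x$ satisfies $\Phi x=b$ and $\|Kx\|_*=V(b)$, and so equals $X(b)$. Thus $X$ is continuous, and {\bf(i)} follows.

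Now suppose that {\bf(i)} holds. Define
\[
D:=\{uu^T\,|\;u\in\Sigma\}\quad\mbox{and}\quad\psi(uu^T):=\varphi(u)u^T\in\R^{k\times m}.
\]
The mapping $\psi$ is well defined because $\varphi$ is odd. Its graph is compact and semialgebraic, so it is continuous. Apply Theorem~\ref{thm:LMI} to $\psi$ and substitute $p=uu^T$. This gives a system \eqref{eq:LMI} whose coefficients are even polynomials in $u$. Add two unknowns $a',a''$ and the two blocks
\begin{equation}\label{eq:Dummy}
\begin{pmatrix}1&a'\\a'&a''\end{pmatrix}\succeq0,\qquad\begin{pmatrix}1&a''\\a''&0\end{pmatrix}\succeq0,
\end{equation}
which hold exactly when $a'=a''=0$. For $u\in\Sigma$, the only solution of the enlarged system is
\begin{equation}\label{eq:au}
a(u)=\big(\varphi(u)u^T,\ \Lambda(uu^T,\varphi(u)u^T),\ 0,\ 0\big),
\end{equation}
and it is bounded on $\Sigma$. Take $\XX,\Phi,K$ from Theorem~\ref{thm:Lift}, and put $X(\beta u):=\beta E(u,a(u))$ for $\beta\ge0$ and $u\in\Sigma$. Then {\bf(a)} holds by Theorem~\ref{thm:Lift}(iii). Let $s_{ij}$ be the variables that correspond to the entries of $\varphi(u)u^T$, and define
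\[
(Px)_i:=x\Big(\|\omega\|^{2e}\sum_{j=1}^m\omega_js_{ij}\Big),\qquad i=1,\ldots,k.
\]
Then $PX(\beta u)=\beta\varphi(u)u^Tu=\varphi(\beta u)$, which proves {\bf(ii)}.

To prove {\bf(b)}, put $G(b):=(b,\varphi(b))$. Since $G=(\Phi,P)\circ X$, we have $\|G(b)-G(b')\|\le C\|X(b)-X(b')\|$. The mapping $\Lambda$ is Lipschitz on bounded sets, so \eqref{eq:Ebi} and \eqref{eq:au} give the reverse estimate on $\Sigma$. For $b=\beta u$ and $b'=\beta'u'$ we have
\[
X(b)-X(b')=\beta\big(X(u)-X(u')\big)+(\beta-\beta')X(u'),
\]
and the same identity holds for $G$. As $X$ and $G$ are bounded on $\Sigma$, it follows that
\[
\|X(b)-X(b')\|\le C_1\beta\|G(u)-G(u')\|+C_1|\beta-\beta'|\le C_1\|G(b)-G(b')\|+C_2|\beta-\beta'|.
\]
Since $|\beta-\beta'|\le\|b-b'\|$, this proves {\bf(b)}.

The first assertion of {\bf(c)} is contained in Corollary~\ref{cor:Single}. For the second, let $\ou:=\ob/\|\ob\|$. For $0<t\le1$, let $a^t$ be obtained from $a(\ou)$ by replacing its last two coordinates with $(t,t^2)$, and put $x_t:=(\|\ob\|-\om)E(\ou,a^t)$. The only block of $A(\ou,a^t)$ that is not positive semidefinite is the second block in \eqref{eq:Dummy}, and its negative eigenvalue is at least $-t^4$. Theorem~\ref{thm:Lift}(i) yields
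\begin{equation}\label{eq:Flat}
\Phi x_t=\Phi\ox\quad\mbox{and}\quad\|Kx_t\|_*-\la\ou,\Phi x_t\ra=O(t^4).
\end{equation}
The mapping $E(\ou,\cdot)$ is affine and injective, so $x_t=\ox+tw+O(t^2)$ with $0\ne w\in\Ker\Phi$. Every multiplier satisfies $\la\oy,Kx_t\ra=\la\ou,\Phi x_t\ra$. Hence \eqref{eq:QG} and \eqref{eq:Flat} give $d(Kx_t;\partial g^*(\oy))=O(t^2)$. Thus $Kw\in T_{\partial g^*(\oy)}(K\ox)$, and \eqref{eq:Suf} fails.

The last two assertions follow from {\bf(a)} and {\bf(b)}, because $1-\mu/\|b\|$ is smooth and positive near $(\ob,\om)$.
\end{proof}

\begin{Remark}[The two tangent cone conditions]{\rm
Take $m=2$, $\ob=(2,0)$, and $\om=1$. For $\varphi=0$, the mapping $S_{LS}$ is Lipschitz continuous around $(\ob,\om)$, although \eqref{eq:Suf} fails for every multiplier. By \eqref{eq:Flat}, the objective does not grow quadratically at $\ox$. So the equivalence between isolated calmness and strong minimality in \cite[Corollary~4.4]{NP26} does not extend to general $K$. For $\varphi(b)=b_1(|b_2|/\|b\|)^\alpha$ with a rational $\alpha\in(0,1)$, solutions are always unique and \eqref{eq:Nec} holds. Yet the observation $(2,\delta)$ moves the solution by an amount of order $|\delta|^\alpha$.}
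\end{Remark}

One additional measurement removes the homogeneity assumption.

\begin{Corollary}[Arbitrary semialgebraic mappings on compact sets]\label{cor:Compact}
Let $D\subset\R^l$ be compact and let $\psi:D\to\R^k$ be continuous and semialgebraic.
\begin{itemize}
\item[{\bf(i)}] There are an analysis nuclear norm problem with $m=l+1$ and a linear operator $P$ such that $S_{LS}$ is single-valued on $\R^m\times\R_+$ and $PS_{LS}\big((2,p),1\big)=\psi(p)$ for all $p\in D$.
\item[{\bf(ii)}] There are linear operators $\mathcal A,Q$ and an affine mapping $c$ such that, for every $p\in D$, the semidefinite program
\[
\min\quad\tr Z\quad\mbox{subject to}\quad\mathcal AZ=c(p),\quad Z\succeq0
\]
and its dual are strictly feasible, the program has a unique solution $Z(p)$, and $QZ(p)=\psi(p)$.
\end{itemize}
\end{Corollary}
\begin{proof}
By Fact~\ref{fact:RAG}(iii) and truncation, any continuous semialgebraic mapping $\chi:D\to\R^k$ extends to a bounded one on $\R^l$. Put $\varphi(t,p):=\frac t2\chi(2p/t)$ for $t\ne0$ and $\varphi(0,p):=0$. This mapping is continuous, semialgebraic, and homogeneous, and $\varphi(2,p)=\chi(p)$. Assertion {\bf(i)} follows from Theorem~\ref{thm:Univ} with $\chi(p):=\psi(p)/(1-\|(2,p)\|^{-1})$.

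For {\bf(ii)}, take $\chi:=\psi$ and use the semidefinite representation of the nuclear norm \cite{RFP10}: minimize $\tr Z$ subject to
\[
Z=\begin{pmatrix}W_1&Kx\\(Kx)^T&W_2\end{pmatrix}\succeq0,\qquad\Phi x=(2,p).
\]
Since $K$ is injective, $x$ is a linear function of $Z$, and the program has the stated form. It is strictly feasible because $W_1,W_2$ are free. Its dual is strictly feasible because the cost matrix is the identity.

For a fixed $x$, let $Kx=\sum_i\sigma_iv_iw_i^T$ be a singular value decomposition with $\sigma_i>0$, and put $Y:=\sum_iv_iw_i^T$. Then $\tr Z-2\|Kx\|_*$ is the inner product of $Z$ with $\left(\begin{smallmatrix}I&-Y\\-Y^T&I\end{smallmatrix}\right)\succeq0$. It is nonnegative, and it vanishes exactly when the range of $Z$ lies in the span of the vectors $z_i:=(v_i,w_i)$. In view of the off-diagonal block, this means $Z=\sum_i\sigma_iz_iz_i^T$. Hence the program has a unique solution, and the corresponding point is $x=X(2,p)$. It remains to set $QZ:=Px$.
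\end{proof}

One may hope to close the gap between \eqref{eq:Nec} and \eqref{eq:Suf} with derivatives of higher order. The next result shows that no fixed order is enough. Its chain of $2\times2$ blocks is of the kind known from error bounds for matrix inequalities \cite{St00}. For a related second-order obstruction concerning tilt stability in nonlinear programming, see \cite{GM15}.

\begin{Theorem}[No test of fixed order]\label{thm:Jet}
For every integer $k\ge1$ there are $\Phi,K_0,K_1,\ob$, and $\ox$ such that $\ox$ is the unique solution of \eqref{eq:LS} at $(\ob,1)$ for both $K=K_0$ and $K=K_1$, and
\begin{equation}\label{eq:Jet}
\|K_1x\|_*-\|K_0x\|_*=O(\|x-\ox\|^{2k+1})\quad\mbox{as}\quad x\to\ox.
\end{equation}
For $K_0$ the mapping $S_{LS}$ is single-valued and analytic around $(\ob,1)$, while for $K_1$ it is not isolated calm at $(\ob,1)$ for $\ox$.
\end{Theorem}
\begin{proof}
Choose $d$ with $2^d>4k+1$, and put $c:=k+d+1$. Write $x=(\tau,s,a)\in\R\times\R\times\R^d$, and let $\Phi x:=(\tau,s)$, $\ox:=(1,0,0)$, and $\ob:=(1+c,0)$. Let $T(\tau,s,\theta)\in\Sym^{k+1}$ be the tridiagonal matrix with diagonal $(0,\tau,\ldots,\tau,\tau+\theta)$ and with $s$ in every position next to the diagonal. For $\ve\in\{0,1\}$, let $K_\ve x$ be block diagonal with the blocks
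\[
T(\tau,s,\ve a_1),\qquad B_i:=\begin{pmatrix}\tau&a_i\\a_i&a_{i+1}\end{pmatrix}\ (1\le i\le d),\qquad\tau-\ve a_1-a_2-\dots-a_d,
\]
where $a_{d+1}:=0$. The function $N(\tau,a):=\sum_i\Neg B_i$ is nonnegative, and for $\tau>0$ it vanishes exactly when $a=0$.

We have $\|K_\ve x\|_*\ge\tr K_\ve x=c\tau$, with equality exactly when $K_\ve x\succeq0$. The function $\frac12\|(\tau,s)-\ob\|^2+c\tau$ has the unique minimizer $(1,0)$. Hence $\ox$ is the unique solution at $(\ob,1)$ for both values of $\ve$. Since $K_\ve$ is injective, the solution sets for nearby data are nonempty and uniformly bounded. So all solutions tend to $\ox$ as $(b,\mu)\to(\ob,1)$.

Near $(1,0,0)$, the smallest eigenvalue $\lambda(\tau,s,\theta)$ of $T$ is simple, analytic, concave, and nonpositive, and the other eigenvalues are close to $1$. It is even in $s$, because conjugation by a diagonal matrix of alternating signs changes $s$ into $-s$. By \eqref{eq:neg},
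\begin{equation}\label{eq:Loc}
\|K_\ve x\|_*=c\tau-2\lambda(\tau,s,\ve a_1)+2N(\tau,a)\quad\mbox{for $x$ near $\ox$}.
\end{equation}
A unit eigenvector $v$ for $\lambda$ satisfies $sv_{j-1}+(T_{jj}-\lambda)v_j+sv_{j+1}=0$ for $2\le j\le k+1$, where $v_{k+2}:=0$. Downward induction gives $|v_j|\asymp|s||v_{j-1}|$ for these $j$, and hence $|v_1|\asymp1$. Therefore
\begin{equation}\label{eq:Der}
\frac{\partial\lambda}{\partial\theta}=v_{k+1}^2\asymp s^{2k}\quad\mbox{near}\quad(1,0,0).
\end{equation}
Together with \eqref{eq:Loc}, this proves \eqref{eq:Jet}.

Let $\ve=0$. By \eqref{eq:Loc}, every solution for data near $(\ob,1)$ has $a=0$. Its part $(\tau,s)$ is a stationary point of the analytic function $\frac1{2\mu}\|(\tau,s)-b\|^2+c\tau-2\lambda(\tau,s,0)$, whose Hessian is positive definite. The implicit function theorem gives the assertion for $K_0$.

Let $\ve=1$, and suppose that $S_{LS}$ is isolated calm. For small $\delta>0$, take a solution $(\tau,s,a)$ at $b=\ob+(0,\delta)$ and $\mu=1$. Then $a_1=O(\delta)$. Stationarity in $s$ gives $\delta=s-2\,\partial\lambda/\partial s=O(|s|)$, since $\lambda$ is even in $s$. Define $a'$ by $a_1':=\sqrt\delta$ and $a_{i+1}':=(a_i')^2/\tau$ for $i<d$. At $(\tau,a')$ the blocks $B_1,\ldots,B_{d-1}$ are positive semidefinite, so
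\[
N(\tau,a')\le(a_d')^2/\tau=O\big(\delta^{2^{d-1}}\big).
\]
By \eqref{eq:Loc} and \eqref{eq:Der}, replacing $a$ with $a'$ changes the objective by at most $-C_1\delta^{2k+1/2}+C_2\delta^{2^{d-1}}$, with constants $C_1,C_2>0$. This is negative for small $\delta$, which contradicts optimality.
\end{proof}

We turn to the analysis group Lasso. Here uniqueness implies isolated calmness when $\mu>0$, so the full conclusion of Theorem~\ref{thm:Univ} cannot hold. However, isolated calmness at every pair guarantees no particular local H\"older exponent.

\begin{Theorem}[H\"older exponents for analysis group Lasso problems]\label{thm:Exp}
For every rational $\alpha\in(0,1)$ there is an analysis group Lasso problem with three measurements and groups of size three that has the following properties. The mapping $S_{LS}$ is single-valued and isolated calm at every $(b,\mu)$ with $\mu>0$. Around $((2,0,0),1)$ it is H\"older continuous of order $\alpha$ and of no larger order.
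\end{Theorem}
\begin{proof}
Write $\alpha=p/q$ with positive integers $p,q$, and write $u=(u_0,\xi_1,\xi_2)\in\Sigma$. The diagonal system
\[
0\le a\le\xi_1^{2p},\qquad\big(\xi_1^{4q}+\xi_2^2\big)a=\xi_1^{2p+4q}
\]
has even coefficients and exactly one solution. It is $a=0$ if $\xi_1=0$, and otherwise
\[
a=\xi_1^{2p}\chi(r),\quad\mbox{where}\quad r:=\xi_2/\xi_1^{2q}\quad\mbox{and}\quad\chi(r):=\frac1{1+r^2}.
\]
Theorem~\ref{thm:Lift} gives an analysis group Lasso problem with unique solutions. Its solution mapping is isolated calm at every pair with $\mu>0$ by \cite[Corollary~4.5]{NP26}.

By Corollary~\ref{cor:Single}, it remains to find the H\"older exponent of $a$ around $\xi=0$. Since $|\chi(r)-\chi(r')|\le\min\{1,|r-r'|\}\le|r-r'|^\alpha$, we have $|a(\xi_1,\xi_2)-a(\xi_1,\xi_2')|\le|\xi_2-\xi_2'|^\alpha$. The function $a$ is continuous, and for $\xi_1\ne0$ its derivative
\[
\frac{\partial a}{\partial\xi_1}=\xi_1^{2p-1}\big(2p\chi(r)-2qr\chi'(r)\big)
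\]
is bounded. So $a$ is H\"older continuous of order $\alpha$. At the points $(t,0)$ and $(t,t^{2q})$ its values differ by $t^{2p}/2$, which excludes every larger order.
\end{proof}

For fixed degree, the lifting in Theorem~\ref{thm:Lift} has polynomial size. This leads to our last result.

\begin{Theorem}[Hardness of deciding stability]\label{thm:Hard}
Given rational data $\Phi,K,\ob,\om$ with $\om>0$ and a rational solution $\ox$, each of the following problems is $\forall\R$-hard, even if $S_{LS}$ is promised to be single-valued on $\R^m\times\R_+$.
\begin{itemize}
\item[{\bf(i)}] For an analysis nuclear norm problem satisfying \eqref{eq:Nec}, decide whether $S_{LS}$ is isolated calm at $(\ob,\om)$ for $\ox$.
\item[{\bf(ii)}] For an analysis group Lasso problem, decide whether $S_{LS}$ is Lipschitz continuous around $(\ob,\om)$.
\end{itemize}
\end{Theorem}
\begin{proof}
Let $f_1,\ldots,f_r$ be nonzero rational quadratic forms on $\R^l$, and put $F:=\sum_if_i^2$. They have no common nonzero root exactly when $F$ is {\em definite}, in the sense that $F(\xi)\ge c\|\xi\|^4$ for some $c>0$ and all $\xi$. Let $m:=l+1$, write $u=(u_0,\xi)\in\Sigma$, and set $\ob:=(2,0)$ and $\om:=1$. Near $\ou=(1,0)$ we use $\xi$ as a chart on $\Sigma$.

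In each case we give a system \eqref{eq:LMI} with even coefficients of fixed degree and a fixed number $n$ of unknowns. It has a unique solution $a(u)\in[0,1]^n$, and $a(\ou)=0$. In the proof of Theorem~\ref{thm:Lift} we may take $R=1$, and for $C$ we may take one plus the sum of the absolute values of the coefficients of $\tr A'$. Then $\Phi$, $K$, and $\ox=E(\ou,0)$ are rational and computable in polynomial time. By Fact~\ref{fact:ETR} and Corollary~\ref{cor:Single}, it suffices to show that $a$ has the property in question if and only if $F$ is definite.

{\bf(i)} With unknowns $a_1,\ldots,a_8$ and with $a_0:=1$, consider
\[
(a_{i+j})_{0\le i,j\le4}\succeq0,\qquad a_7+F(\xi)a_1=\|\xi\|^6,\qquad a_8+F(\xi)a_2=\|\xi\|^6a_1.
\]
The polynomial $\pi(z):=z^7+F(\xi)z-\|\xi\|^6$ is strictly increasing and has its real root $\zeta$ in $[0,1]$. The choice $a_j=\zeta^j$ solves the system. Conversely, given a solution, define $\ell(z^j):=a_j$ for $0\le j\le8$. The two equations say that $\ell(\pi)=\ell(z\pi)=0$. For all real $z$,
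\[
(z-\zeta)\pi(z)=(z-\zeta)(z^7-\zeta^7)+F(\xi)(z-\zeta)^2\ge2^{-6}(z-\zeta)^8.
\]
A nonnegative polynomial in one variable is a sum of squares, so $\ell((z-\zeta)^8)\le0$. By Lemma~\ref{lem:Mom} with $d=j=4$, the functional $\ell$ is evaluation at $\zeta$. Thus $a(u)=(\zeta,\ldots,\zeta^8)$ is the only solution.

If $F$ is definite, then $\zeta\le\|\xi\|^6/F(\xi)=O(\|\xi\|^2)$ for $\xi\ne0$, and $a$ is calm at $\ou$. Otherwise $F$ vanishes on a line through the origin. On this line $\zeta=\|\xi\|^{6/7}$, so $a$ is not calm at $\ou$.

{\bf(ii)} Consider the diagonal system
\[
0\le a\le\|\xi\|^2,\qquad\big(\|\xi\|^{14}+F(\xi)\big)a=\|\xi\|^{16}.
\]
Its only solution is $a=\|\xi\|^{16}/(\|\xi\|^{14}+F(\xi))$ for $\xi\ne0$, and $a=0$ for $\xi=0$. If $F$ is definite, the gradient of this continuous function is $O(\|\xi\|^{11})$, so $a$ is Lipschitz continuous around $\xi=0$. Otherwise, take a unit vector $\xi^0$ with $F(\xi^0)=0$ and a vector $\eta$ with $f_1(\eta)\ne0$. Since
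\[
f_1(t\xi^0+t^3\eta)=t^4\la\nabla f_1(\xi^0),\eta\ra+t^6f_1(\eta),
\]
there is $c>0$ with $F(t\xi^0+t^3\eta)\ge ct^{12}$ for all small $t>0$. Hence $a(t\xi^0+t^3\eta)=O(t^4)$, while $a(t\xi^0)=t^2$. The distance between the two points is $O(t^3)$, so $a$ is not Lipschitz continuous around $\xi=0$.
\end{proof}

\section{Conclusion}

Up to a linear projection, the single-valued noiseless solution mappings of analysis nuclear norm problems are precisely the continuous, semialgebraic, homogeneous mappings. Each of them also appears, with the same calmness and H\"older behavior, for positive tuning parameters and between the conditions \eqref{eq:Nec} and \eqref{eq:Suf}. So the qualification conditions in \cite[Theorem~4.3]{NP26} cannot be dropped. Unless ${\rm P}={\rm NP}$, no criterion that can be checked in polynomial time characterizes isolated calmness for all $K$. The same is true of Lipschitz continuity in $(b,\mu)$ for the analysis group Lasso.

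We have given no bound on the dimensions in Theorem~\ref{thm:Univ}; they depend on the degree of the identity \eqref{eq:Cert}. We also do not know which mappings arise from analysis group Lasso problems. In particular, it is open whether every homogeneous semialgebraic mapping that is calm at each point does. Another question is how much of this behavior occurs for particular operators, such as the discrete gradient or the classical Hankel operator.

\end{document}
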